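\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HA}{\mathcal{H}_{\mathrm A}}
\newcommand{\HS}{\mathcal{H}_{\mathrm S}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp Iteration Counts for Diffusion Problems\\ with Randomly Merging High-Contrast Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Gorb, Kramarenko and Kuznetsov proposed three preconditioned methods for well separated, highly conducting inclusions: Uzawa, Lanczos, and conjugate gradients for the squared system. Each reaches accuracy $\delta$ in $O(\log(1/\delta))$ steps. We determine what happens when every gap of a square or cubic array of particles is filled independently with a fixed non-critical probability. The spectral gap then closes as the array grows. Nevertheless, for every load and all contrast parameters chosen independently of the filling, the first two methods need $O(\log^2(1/\delta))$ steps and the third needs $O(\log^3(1/\delta))$. These bounds hold in mean square, uniformly in the contrast, the mesh size and the number of particles. All three orders are attained on large arrays with a fixed mesh per particle, a Gaussian load, and inverse contrasts uniformly distributed down to zero. In that setting, no iteration on the saddle point system with contrast-independent preconditioners and coefficients improves on the order $\log^2(1/\delta)$.
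\end{abstract}

\section{Introduction}

We study the number of iterations needed to solve a finite element discretization of
\begin{equation}\label{E:pde}
-\nabla\cdot[\sigma(x)\nabla u]=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $\sigma=1+1/\eps_s$ in the inclusion $\D^s$, $s\in\{1,\ldots,m\}$, and $\sigma=1$ elsewhere.

Gorb, Kramarenko and Kuznetsov \cite{GKK} write this problem in saddle point form. They apply the preconditioned Uzawa (PU) and Lanczos (PL) methods, and preconditioned conjugate gradients for the squared system (PCG). Their preconditioner does not involve the $\eps_s$ and requires no solves on the inclusions. When the inclusions are separated by distances comparable to their sizes, all three methods converge linearly, at rates independent of $\eps_s$, $h$ and $m$. Per matrix product, the bounds of \cite{GKK} for PL and PCG coincide, although PL was about four times cheaper in the tests. Those tests use an array of squares with random $\eps_s$, from which some squares are removed at random.

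Removing squares preserves the separation. We ask what happens if squares are \emph{added} at random, so that neighbours merge. Let each gap of the array be filled with probability $\rho\in(0,1)$, different from the bond percolation threshold $\rho_c$. However small $\rho$ is, a large array contains long folded inclusions, and the eigenvalue bound behind the analysis in \cite{GKK} fails.

We show that the methods remain robust, but their dependence on the tolerance $\delta$ changes. Let $\eps_{\min}\ge0$ be a lower bound for the $\eps_s$, and put
\begin{equation}\label{E:LTheta}
L=\log(1/\delta),\qquad \Theta=\min\{L,\eps_{\min}^{-1/2}\}.
\end{equation}
The number of iterations is of order
\[
L\,\Theta\quad\text{for PU and PL},\qquad\qquad L\,\Theta^2\quad\text{for PCG}.
\]
The upper bounds hold in mean square, in two and three dimensions, for every load and all contrast parameters fixed independently of the filling (Theorem \ref{T:upper}). The lower bounds hold for uniformly distributed $\eps_s$, as in the tests of \cite{GKK}, with a Gaussian load, a fixed mesh per particle and a large array (Theorem \ref{T:lower}). In that setting the advantage of PL over PCG is the unbounded factor $\Theta$. Moreover, the order $L\Theta$ is the best possible for approximations that depend polynomially on the $\eps_s$ (Theorem \ref{T:opt}).

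Earlier contrast-uniform results for Laplace preconditioning give linear convergence under a uniform geometric condition, see e.g.\ \cite{GKK} and the references there, and \cite{Sch} for porous materials. For periodic inclusions, the underlying spectrum is studied in \cite{BDT}. In our model, a contrast-uniform bound based on the extreme eigenvalues must grow with the array (Remark \ref{R:gap}). For the related problem posed on a supercritical percolation cluster, Gu \cite{Gu} gave an iteration based on homogenization, with an iteration bound polylogarithmic in the size of the domain. Jonckheere and Luck \cite{JL}, following Hesselbo, argued heuristically that hairpin-shaped clusters give random resistor networks a spectral tail $\exp(-c/\sqrt\lambda)$. We take the hairpins from their work.

Counting small eigenvalues is not enough for either of our bounds. For the upper bound, we must show that a fixed load has little weight on them, although the operators are nonlocal. For this we use the resampling algorithm of Moser and Tardos \cite{MT}. For the lower bound, we must show that a Krylov method cannot remove them one by one. For this we average over the contrast of a hairpin, in the spirit of Wegner \cite{Weg}.

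Section \ref{S:form} describes the model, and Section \ref{S:methods} the three methods. The upper bounds are derived in Section \ref{S:eig} and the lower bounds in Section \ref{S:lower}. Section \ref{S:concl} lists what remains open.

\section{Problem Formulation}\label{S:form}

\subsection{The random array}

Let $d\in\{2,3\}$. We take the particle size as the unit of length, and set $\Omega=(0,2n+1)^d$ and $\Lambda=\{1,\ldots,n\}^d$. To a site $x\in\Z^d$ we attach the cube $Q_x=2x+[-1,0]^d$. The cubes with $x\in\Lambda$ are the \emph{particles}, and the sites outside $\Lambda$ are \emph{exterior}. The \emph{gap} of the bond $\{x,x+e_i\}$ is the cube $Q_x+e_i$. Distances in $\Z^d$ are measured in the maximum norm.

Each bond with an endpoint in $\Lambda$ is \emph{open} with probability $\rho\in(0,1)$, independently of the others. We write $\omega$ for the configuration. Let $\D$ be the union of the particles and the gaps of the open bonds. Its connected components are the inclusions $\D^s$. An inclusion is \emph{grounded} if it touches $\partial\Omega$, and \emph{floating} otherwise. For $d=2$ and no open bonds, this is the periodic array of \cite{GKK}, with a slightly wider margin.

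We are given \emph{labels} in $(0,1]$, one for each site of $\Lambda$ and one for $\partial\Omega$, all at least $\eps_{\min}\ge0$. For a floating inclusion, $\eps_s$ is the label of its lexicographically first site. For a grounded one, it is the label of $\partial\Omega$. Equal labels give equal contrasts. Independent identically distributed labels give independent contrasts on the floating inclusions.

\subsection{Discretization and the saddle point problem}

Let $1/h$ be an integer. We use the standard (Kuhn) triangulation of the cubic grid of step $h$, which refines the one of step $1$. Let $V_h\subset H^1_0(\Omega)$ be the piecewise linear space and $N=\dim V_h$. We identify functions with their nodal vectors. For $u,v\in V_h$ and $p,q\in V_h|_\D$, let $\mathbf A$, $\mathbf B$, $\mathcal B_\D$ and $\mathbf Q$ be the matrices of the forms
\[
\int_\Omega\nabla u\cdot\nabla v,\qquad \int_\D\nabla u\cdot\nabla q,\qquad \int_\D\nabla p\cdot\nabla q,\qquad
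\sum_{s\text{ floating}}\frac1{|\D^s|}\int_{\D^s}p\int_{\D^s}q .
\]
Let $\Sigma_\eps$ be multiplication by $\eps_s$ on $\D^s$, and let $f$ now denote the load vector. The system and the preconditioner of \cite{GKK} are
\[
\mathcal A_\eps z:=\begin{bmatrix}\mathbf A&\mathbf B^T\\ \mathbf B&-\Sigma_\eps\mathcal B_\D-\mathbf Q\end{bmatrix}\begin{bmatrix}u\\p\end{bmatrix}=\begin{bmatrix}f\\0\end{bmatrix},
\qquad
\mathcal H=\begin{bmatrix}\HA&0\\0&\HS\end{bmatrix}.
\]
Here $u$ is the finite element solution of \eqref{E:pde} and $\HS=(\mathcal B_\D+\mathbf Q)^{-1}$. The block $\HA$ is any symmetric matrix, independent of $\omega$ and the labels, with $\beta_1\mathbf A\le\HA^{-1}\le\beta_2\mathbf A$ and $\beta_1>0$. We put
\[
u_0=\mathbf A^{-1}f,\qquad \|f\|_*=\|\nabla u_0\|,
\]
where $\|\cdot\|$ is the $L^2(\Omega)$ norm. Positive constants $c,C$ depend only on $d,\rho,\beta_1,\beta_2$, and in Section \ref{S:lower} also on $\eps_{\max}$.

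We shall use one standard extension property:
\begin{equation}\label{E:ext}
\text{every } r\in V_h|_\D \text{ has an extension } v\in V_h \text{ with } \|\nabla v\|\le C\|r\|_{H^1(\D)} .
\end{equation}
Indeed, near each integer point the set $\D^+=\D\cup(\mathbb R^d\setminus\Omega)$ coincides with one of finitely many Lipschitz cones. Extend $r$ by zero to $\D^+$, and then to $\mathbb R^d$ by Stein's theorem \cite[Ch.~VI]{St}. Finally apply the Scott--Zhang interpolant \cite{SZ}, choosing faces in $\D^+$ for the nodes of $\D^+$.

\section{Preconditioned Iterative Methods}\label{S:methods}

PU is the conjugate gradient method for the Schur complement $\mathbf S_\eps=\Sigma_\eps\mathcal B_\D+\mathbf Q+\mathbf B\mathbf A^{-1}\mathbf B^T$, preconditioned by $\HS$. PL minimizes the error in the norm of $\mathbf K_\eps=\mathcal A_\eps\mathcal H\mathcal A_\eps$ over the Krylov spaces of $\mathcal H\mathcal A_\eps$. PCG is the conjugate gradient method for $\mathbf K_\eps$, preconditioned by $\mathcal H$. We assume exact arithmetic and a zero initial guess. As in \cite{GKK}, the error after $k$ steps is
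\[
e_k=\|p-p^k\|_{\mathbf S_\eps}\quad\text{for PU},\qquad e_k=\|z-z^k\|_{\mathbf K_\eps}\quad\text{for PL and PCG}.
\]
For PU, $e_k$ also bounds $\|\nabla(u-u^k)\|$, where $u^k=\mathbf A^{-1}(f-\mathbf B^Tp^k)$.

\subsection{Operator form}

To compare configurations, we need spaces that do not depend on $\omega$. Let $\mathcal L\subset L^2(\Omega)^d$ be the space of elementwise constant fields, and $\sP$ the orthogonal projector onto $\nabla V_h$. Let $\chi$ and $\chi_s$ be the indicators of $\D$ and $\D^s$, and put
\[
\eps=\sum_s\eps_s\chi_s,\qquad G_s=\chi_s\nabla V_h,\qquad G=\chi\nabla V_h=\bigoplus_sG_s .
\]
Write $\nabla^*\psi$ for the load vector of $v\mapsto(\psi,\nabla v)$. Define
\begin{align*}
\sS&=\eps+\chi\sP\chi, & g&=\chi\nabla u_0,\\
\sM(v,\psi)&=\big(\HA\nabla^*(\nabla v+\chi\psi),\ \chi\nabla v-\eps\psi\big), & F&=(\HA f,0).
\end{align*}
The operator $\sS$ is symmetric on $\mathcal L$. The operator $\sM$ is symmetric on $V_h\oplus\mathcal L$ with the norm $\|(v,\psi)\|^2=(\HA^{-1}v,v)+\|\psi\|^2$. Both have norm at most a constant $C_0\ge2$. The subspaces $G$ and $V_h\oplus G$ are invariant and contain $g$ and $F$, respectively. We call them the \emph{active} subspaces.

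The matrix $\HS\mathcal B_\D$ subtracts the mean value on each floating inclusion. Hence all iterates satisfy $\mathbf Qp^k=0$. On such vectors the map $p\mapsto\chi\nabla p$ is an isometry from the $\HS^{-1}$-norm onto $G$. It turns $\HS\mathbf S_\eps$ into $\sS$ and $\mathcal H\mathcal A_\eps$ into $\sM$. Therefore
\begin{equation}\label{E:min}
e_k^{\rm PU}=\min_\varphi\|\sS^{-1/2}\varphi(\sS)g\|,\quad
e_k^{\rm PL}=\min_\varphi\|\varphi(-\sM)F\|,\quad
e_k^{\rm PCG}=\min_\varphi\|\varphi(\sM^2)F\|,
\end{equation}
where $\varphi$ runs over polynomials of degree at most $k$ with $\varphi(0)=1$. We have $\|F\|\le C\|f\|_*$. Also $\|\sS^{-1/2}g\|\le\|f\|_*$, because $(g,\psi)=(\nabla u_0,\sP\psi)$ for $\psi\in G$.

To treat the methods together, we set
\[
(\sY,y,\nu)=(\sS,g,1)\ \text{for PU},\quad(-\sM,F,1)\ \text{for PL},\quad(-\sM,F,2)\ \text{for PCG}.
\]

\subsection{Location of the spectrum}

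Let $a_0=\min\{\|\sP\psi\|^2:\psi\in G,\ \|\psi\|=1\}$. This is the constant that \cite{GKK} bounds from below under the separation assumption. With $c_0=1/\beta_2$, the spectrum of $\sY$ on the active subspace lies in
\begin{equation}\label{E:spec}
[-C_0,-c_0]\cup[\eps_{\min}+ca_0,\ C_0].
\end{equation}
This is clear for $\sS$. For $-\sM$ we argue as in \cite{RW}. An eigenpair $\lambda$, $(v,\psi)$ satisfies
\begin{equation}\label{E:eigeq}
\mathbf A_\lambda v:=(\mathbf A+\lambda\HA^{-1})v=-\nabla^*\psi,\qquad \eps\psi-\chi\nabla v=\lambda\psi .
\end{equation}
If $\lambda>-c_0$, then $0<\mathbf A_\lambda\le C\mathbf A$. So $\psi\neq0$, and
\[
\lambda\|\psi\|^2=(\eps\psi,\psi)+(\mathbf A_\lambda^{-1}\nabla^*\psi,\nabla^*\psi)\ge\eps_{\min}\|\psi\|^2+c\|\sP\psi\|^2 .
\]

\section{Eigenvalue estimates}\label{S:eig}

In this section $\rho\ne\rho_c$, and the load and the labels are deterministic.

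\subsection{Configurations without defects}\label{S:defect}

For each integer $\ell\ge1$ we shall define certain finite sets of sites, called \emph{defects}. They are $*$-connected, that is, connected by steps of length one in the maximum norm. For $U:\Z^d\to\mathbb R$, let $\mathcal E(S)$ be the sum of $|U(x)-U(x')|^2$ over the open bonds inside $S$. We need three properties.
\begin{enumerate}
\item[(D1)] The event that a site $x$ lies in a defect depends only on the bonds within distance $C\ell$ of $x$. Its probability is at most $Ce^{-c\ell}$, and is zero for all but $Cn^d$ sites.
\item[(D2)] If a floating inclusion has diameter greater than $C\ell$, then its sites lie in the bounding box of a defect.
\item[(D3)] Suppose there are no defects and $U=0$ outside $\Lambda$. Then there is $\tilde U$, zero outside $\Lambda$, with the same increments as $U$ along open bonds, such that
\[
\sum_{\text{all bonds}}|\tilde U(x)-\tilde U(x')|^2\le C\ell^2\mathcal E(\Z^d).
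\]
\end{enumerate}

\paragraph{The case $\rho<\rho_c$.}
A defect is an open cluster with more than $\ell$ sites. Then (D1) is the exponential decay of the cluster size \cite[Theorem 6.75]{Gr}, and (D2) is immediate. For (D3), keep $U$ on clusters that contain an exterior site. On every other cluster, subtract the value of $U$ at one of its sites. On each cluster $S$ this gives $\sum_S\tilde U^2\le\ell^2\mathcal E(S)$, and (D3) follows.

\paragraph{The case $\rho>\rho_c$.}
For bounded $n$ we declare that there are no defects and use the preceding argument. So let $R$ be a large constant and $n>30R$. Declare all bonds between exterior sites open. Call a site \emph{long} if its cluster has diameter at least $R$. Partition $\Z^d$ into blocks $B_j=Rj+\{1,\ldots,R\}^d$. Call $j$ \emph{good} if
\begin{itemize}
\item $B_j$ contains a long site, and
\item any two long sites in $B_j$ and its $3^d-1$ neighbours are joined by an open path within distance $10R$ of $B_j$.
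\end{itemize}
Otherwise $j$ is \emph{bad}.

We use the following fact about supercritical percolation on $\Z^d$ \cite[Section 7.4]{Gr}. With probability tending to one as $R\to\infty$, a box of side $R$ meets the infinite cluster, and a box of side $5R$ has a cluster that meets all its faces and is its only cluster of diameter at least $R$.

It follows that $j$ is good with probability tending to one, uniformly in $j$ and $n$. To check this near the boundary, let $B^+$ be the union of the $5^d$ blocks around $B_j$. If $B^+$ misses $\Lambda$, then $j$ is good. If $B^+$ meets both $\Lambda$ and its complement, apply the fact to the nearest translate of $B^+$ inside $\{0,\ldots,n+1\}^d$, before the exterior bonds are forced open. The crossing cluster then contains an exterior site. Each long site in question is joined within $B^+$ to an exterior site or lies in the crossing cluster. The exterior sites within distance $10R$ of $B_j$ form a connected set, so the required paths exist.

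A defect is the union of the blocks of a $*$-connected component of bad indices with more than $\ell$ elements. Goodness has a range of dependence, counted in blocks, that does not depend on $R$. So for $R$ large, counting $*$-connected sets gives (D1).

For (D2), consider the indices of the blocks that meet a floating cluster of diameter at least $R$. The outer boundary of this connected set is $*$-connected \cite{Ti}. Every index $j$ on that boundary is bad, since otherwise a long site of $B_j$ would belong to the cluster. The bounding box of these blocks contains the cluster, and there are more than $\ell$ of them if its diameter exceeds $C\ell$.

For (D3), choose a long site $x_j$ in each good block. For a bad component $K$, let $\hat K$ be the set of sites within distance $12R$ of its blocks. Then $|\hat K|\le C\ell$. On each connected component of the open subgraph of $\hat K$, subtract from $U$ its value at one site. The resulting function $U_K$ satisfies
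\begin{equation}\label{E:UK}
U_K^2\le C\ell\,\mathcal E(\hat K).
\end{equation}
Define an antisymmetric function on pairs of $*$-neighbouring indices by
\[
\vartheta(i,j)=\begin{cases}U(x_j)-U(x_i),& i,j\text{ good},\\ U_K(x_j),& i\in K,\ j\text{ good},\\ 0,& i,j\text{ bad}.\end{cases}
\]
Its sum around any triangle of $*$-neighbours is zero. The only case to check is that of one vertex in $K$ and two good vertices $i,j$. Then $x_i$ and $x_j$ are joined inside $\hat K$, so $U_K(x_j)-U_K(x_i)=U(x_j)-U(x_i)$. Triangles generate all cycles, and hence $\vartheta(i,j)=W(j)-W(i)$ for some function $W$.

For a long site $x\in B_j$ put
\[
\tilde U(x)=W(j)+\begin{cases}U(x)-U(x_j),& j\text{ good},\\ U_K(x),& j\in K.\end{cases}
\]
On each remaining cluster choose a site $x_*$, say $x_*\in B_j$, and put $\tilde U=W(j)+U-U(x_*)$.

The increments along open bonds are preserved. Again only one case needs checking: a bond between long sites $x\in B_i$ and $x'\in B_j$, with $i\in K$ and $j$ good. Since $x'$ and $x_j$ are joined inside $\hat K$,
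\[
\tilde U(x')-\tilde U(x)=U_K(x_j)+U(x')-U(x_j)-U_K(x)=U_K(x')-U_K(x)=U(x')-U(x).
\]
In particular $\tilde U$ is constant outside $\Lambda$. We normalize $W$ so that this constant is zero.

The increment of $\tilde U$ along any bond is a sum of boundedly many terms of two kinds. A term of the first kind is an increment of $U$ along a nearby open path of bounded length. These contribute at most $C\mathcal E(\Z^d)$ in total. A term of the second kind is a nearby value of some $U_K$. Each $K$ gives at most $C\ell$ such terms, and the sets $\hat K$ have bounded overlap. Now \eqref{E:UK} gives (D3).

\paragraph{From the lattice to the mesh.}
Suppose there are no defects, and let $\psi=\chi\nabla q$ with $q\in V_h$. For $x\in\Lambda$, let $U(x)$ be the mean of $q$ over $Q_x$, and let $U=0$ elsewhere. Poincar\'e's inequality gives $\mathcal E(\Z^d)\le C\|\psi\|^2$. Take $\tilde U$ from (D3). The difference $\tilde U-U$ is constant on each inclusion and zero on the grounded ones. Adding it to $q$, we obtain $\tilde q\in V_h|_\D$ with gradient $\psi$ and mean $\tilde U(x)$ on each particle.

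Every integer point is a vertex of exactly one cube $Q_x$. Let $w\in V_h$ be the piecewise linear function on the mesh of step $1$ that equals $\tilde U(x)$ at the vertices of $Q_x$. Then $\|\nabla w\|\le C\ell\|\psi\|$. Since $\tilde q-w$ has mean zero on every particle, we also have $\|\tilde q-w\|_{H^1(\D)}\le C\ell\|\psi\|$. By \eqref{E:ext}, there is $v\in V_h$ with $\chi\nabla v=\psi$ and $\|\nabla v\|\le C\ell\|\psi\|$. Then $\|\psi\|^2=(\sP\psi,\nabla v)\le C\ell\|\sP\psi\|\|\psi\|$. This proves the following.

\begin{lemma}\label{L:gap}
If a configuration has no defects, then $a_0\ge c\ell^{-2}$.
\end{lemma}

\subsection{Removing the defects}

We now couple $\omega$ with a configuration $\omega'$ that has no defects. Primes denote objects built from $\omega'$. We need the two configurations to differ rarely \emph{even when $\omega'$ is known}, because the fields we shall estimate depend on all of $\omega'$.

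Partition $\Z^d$ into cubic \emph{cells} whose side is a constant multiple of $\ell$, larger than the lengths in (D1) and (D2). Assign each bond to the cell of its first endpoint. Distances between cells are measured between their indices. For a set $I$ of cells, let $I^+$ consist of the cells within distance one of $I$. Call a cell \emph{violated} if it meets a defect. For a cell $i$, this event depends only on $\{i\}^+$. Its probability is at most $\theta^{3^d}$, where $\theta=Ce^{-c\ell}$.

We use a parallel form of the algorithm of \cite{MT}. Start from $\omega$. In round $t$, let $I_t$ be the set of violated cells. Discard the current states $\xi_t$ of the bonds of $I_t^+$ and draw them afresh. Stop when no cell is violated, and call the result $\omega'$. Three observations are needed.
\begin{enumerate}
\item[(a)] Every state that is drawn is either discarded or kept to the end. So a run with record $(I_t,\xi_t)_t$ and output $\zeta$ has probability $\Prob(\zeta)\prod_t\Prob(\xi_t)$, where each factor is a Bernoulli product weight.
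\item[(b)] The set $I_t$ contains at least $3^{-d}|I_t|$ cells with disjoint neighbourhoods. So the states $\xi_t$ that violate all of $I_t$ have total weight at most $\theta^{|I_t|}$.
\item[(c)] The set $I_{t+1}$ lies within distance two of $I_t$. So, given $I_t$, it is described by $5^d|I_t|$ bits.
\end{enumerate}
For large $\ell$, these imply that the probability of at least $t$ rounds is $O((C\theta)^t)$ for fixed $n$. Hence the algorithm stops almost surely.

Split $\bigcup_tI_t$ into components by joining cells at distance at most four. Let $\mathcal R$ be the set of cells within distance three of the bounding box of some component.

Given a run with output $\zeta$ and a component $J$, delete from the record everything that belongs to $J$. We claim that what remains is the record of another run with output $\zeta$. In that run, $J^+$ carries the states $\zeta$ from the start. If $\{i\}^+$ meets $J^+$, then it meets no other resampled cell. It therefore carries $\zeta$ at all times, and $i$ is never violated. Every other cell is violated in the same rounds as before. This proves the claim.

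The original run is determined by the reduced run and the deleted part, and by (a) its probability factorizes. Fix a cell $i$. There are at most $C^r$ sequences $(I_t\cap J)_t$ of total size $r$ for which $i$ is within distance three of the bounding box of $J$. Indeed, there are at most $C^r$ choices of $J$, then $2^r$ choices of $I_1\cap J$, and by (c) at most $2^{5^dr}$ choices of the later sets. Summing over the reduced runs and using (b), we obtain, for large $\ell$,
\[
\Prob(i\in\mathcal R,\ \omega'=\zeta)\le\Prob(\omega'=\zeta)\sum_{r\ge1}(C\theta)^r\le Ce^{-c\ell}\,\Prob(\omega'=\zeta).
\]

Let $x\in\Lambda$ lie in a cell outside $\mathcal R$. The two configurations agree on all cells within distance two of it. Suppose the inclusion of $x$ is floating in $\omega$ or in $\omega'$. By (D2) its diameter is at most $C\ell$, because $\omega'$ has no defects, and the cells that meet a given defect of $\omega$ lie in one component. It is therefore an inclusion of both configurations. Otherwise the inclusion of $x$ is grounded in both. In either case $\chi=\chi'$ and $\eps=\eps'$ on $Q_x$ and the adjacent gaps. We have shown the following.

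\begin{lemma}\label{L:couple}
For $\ell\ge C$ there is a coupling of $\omega$ with a configuration $\omega'$ without defects, such that the set $Z\subset\Omega$ where $(\chi,\eps)\ne(\chi',\eps')$ satisfies
\[
\Prob(\xi\in Z\mid\omega')\le Ce^{-c\ell}\qquad\text{for almost every }\xi\in\Omega .
\]
\end{lemma}

\subsection{The weight of small eigenvalues and the convergence rates}

We have $\sS-\sS'=(\eps-\eps')+\chi\sP(\chi-\chi')+(\chi-\chi')\sP\chi'$. This identity and the definition of $\sM$ give
\begin{align*}
\|(\sS-\sS')\psi\|&\le2\|\psi\|_{L^2(Z)}+\|\sP\chi'\psi\|_{L^2(Z)},\\
\|(\sM-\sM')(v,\psi)\|&\le C\|\psi\|_{L^2(Z)}+C\|\nabla v\|_{L^2(Z)} .
\end{align*}
Condition on $\omega'$ and apply Lemma \ref{L:couple}. For every vector $\phi$ that depends only on $\omega'$, we get
\begin{equation}\label{E:pert}
\E\|(\sY-\sY')\phi\|^2\le Ce^{-c\ell}\,\E\|\phi\|^2,\qquad \E\|y-y'\|^2\le Ce^{-c\ell}\|f\|_*^2 .
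\end{equation}

Let $\Pi_\lambda$ be the spectral projector of $\sY$ for $[-\lambda,\lambda]$, with $\lambda$ small. By Lemma \ref{L:gap} and \eqref{E:spec}, we can choose $\ell\ge c\lambda^{-1/2}$ so that $\sY'$ has no eigenvalue in $[-2\lambda,2\lambda]$ on its active subspace. In that subspace put $y_j=(\sY')^{-j}y'$, so that $\|y_j\|\le C(2\lambda)^{-j}\|f\|_*$. As in the perturbation theory of invariant subspaces \cite{DK}, we iterate the identity
\[
\Pi_\lambda y_j=\Pi_\lambda(\sY'-\sY)y_{j+1}+\sY\Pi_\lambda y_{j+1}.
\]
This gives $\|\Pi_\lambda y'\|\le\sum_{j\ge0}\lambda^j\|(\sY-\sY')y_{j+1}\|$. By \eqref{E:pert} and Minkowski's inequality, $\E\|\Pi_\lambda y\|^2\le C\lambda^{-2}e^{-c\ell}\|f\|_*^2$. After adjusting the constants,
\begin{equation}\label{E:tail}
\E\|\Pi_\lambda y\|^2\le Ce^{-c/\sqrt\lambda}\|f\|_*^2,\qquad 0<\lambda\le1 .
\end{equation}
For PU, summing \eqref{E:tail} over dyadic intervals gives the same bound for $\E\|\sS^{-1/2}\Pi_\lambda g\|^2$.

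It remains to choose $\varphi$ in \eqref{E:min}. The Chebyshev polynomial of degree $r$ for $[\alpha,\beta]$, normalized to $1$ at the origin, is bounded by $1$ on $[0,\beta]$ and by $2e^{-2r\sqrt{\alpha/\beta}}$ on $[\alpha,\beta]$.

For $\nu=1$ we take $r=\lfloor k/2\rfloor$ and compose with $t\mapsto t(t+c_0/2)$. This map sends the set \eqref{E:spec} into $[0,C]$, and its part outside $[-\lambda,\lambda]$ into $[c\lambda,C]$. (The gain from such an asymmetric spectrum is well known, see e.g.\ \cite{WFS}.) For $\nu=2$ we take $r=k$ and the interval $[\lambda^2,C_0^2]$. In both cases
\[
\E\, e_k^2\le C\big(e^{-ck\lambda^{\nu/2}}+e^{-c/\sqrt\lambda}\big)\|f\|_*^2 .
\]
By \eqref{E:spec}, the second term is absent when $\lambda\le c\,\eps_{\min}$. Taking the better of $\lambda=k^{-2/(1+\nu)}$ and $\lambda=c\,\eps_{\min}$, we arrive at the first main result.

\begin{theorem}\label{T:upper}
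Let $\rho\ne\rho_c$. Let $\nu=1$ for PU and PL, and $\nu=2$ for PCG. For all $n$, $h$, $k$, every deterministic load and all deterministic labels,
\[
\E\, e_k^2\le C\exp\Big(-c\,k^{1/(1+\nu)}-c\,k\,\eps_{\min}^{\nu/2}\Big)\|f\|_*^2 .
\]
\end{theorem}

By conditioning, the theorem also applies to random loads and labels that are independent of $\omega$.

\section{Lower bounds for the model problem}\label{S:lower}

In this section $\rho\in(0,1)$ is arbitrary, and we make the following assumption.
\begin{enumerate}
\item[(R)] The labels are independent and uniform on $[a,b]=[\eps_{\min},\eps_{\max}]$, where $0<b\le1$ and $0\le a\le b/10$. The load is a centred Gaussian vector with covariance $\mathbf A$. The labels, the load and $\omega$ are independent.
\end{enumerate}
Thus $\nabla u_0$ is a standard Gaussian vector in $\nabla V_h$.

\subsection{Hairpins}

A \emph{hairpin} of length $\ell$ is a floating inclusion with sites $x+je_1$ and $x+je_1+e_2$, $0\le j\le\ell$. Its open bonds are those along the two arms, together with $\{x,x+e_2\}$. Each position inside $\Lambda$ carries a hairpin with probability at least $e^{-C\ell}$, and distant positions are independent. So the number $m_\ell$ of hairpins satisfies
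\begin{equation}\label{E:count}
\E\, m_\ell\ge e^{-C\ell}n^d\ \text{ for }n\ge4\ell,\qquad \lim_{n\to\infty}\Prob(m_\ell\ge e^{-C\ell}n^d)=1 .
\end{equation}
We need two deterministic estimates:
\begin{gather}
\text{each hairpin has a unit vector }\psi_s\in G_s\text{ with }\|\sP\psi_s\|^2\le C\ell^{-2},\label{E:slow}\\
\|\sP\psi\|^2\ge c\ell^{-2}\sum_{\text{hairpins}}\|\chi_s\psi\|^2\qquad\text{for all }\psi\in G.\label{E:coerc}
\end{gather}

For \eqref{E:slow}, let $\tau>0$ be the least eigenvalue of $\chi_s\sP\chi_s$ on $G_s$. Let $\phi\in G_s$ be the gradient of the function that grows with unit slope along one arm, beyond its first particle, and vanishes on the rest of the hairpin. Then $\|\phi\|^2=2\ell$. The field $\nabla v=\sP(\chi_s\sP\chi_s)^{-1}\phi$ equals $\phi$ on the hairpin, and $\|\nabla v\|^2\le2\ell/\tau$. At distance $t$ from the bend, $v$ changes by $t$ across the slit of unit width between the arms. So $\|\nabla v\|^2\ge c\ell^3$, and $\tau\le C\ell^{-2}$.

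For \eqref{E:coerc}, let $\phi=\sum_{\text{hairpins}}\chi_s\psi$. Write $\phi=\chi\nabla r$, where $r$ has mean zero on each hairpin and vanishes on the other inclusions. Poincar\'e's inequality gives $\|r\|_{H^1(\D)}\le C\ell\|\phi\|$. With $v$ from \eqref{E:ext}, we get $\|\phi\|^2=(\sP\psi,\nabla v)\le C\ell\|\sP\psi\|\|\phi\|$.

\subsection{Averaging over one contrast}

Fix a hairpin $s$. We show that, as $\eps_s$ varies, the eigenvalues sweep out nearly all of $[a,b/2]$, whatever the other inclusions are. Let $\sY(t)$ be the operator on the active subspace for $\eps_s=t$. Then $\sY(t)=\sY(a)+(t-a)\chi_s$, where $\chi_s$ is understood as the orthogonal projector onto $G_s$. Regard $\psi_s$ as a vector of the active subspace, and put
\[
\tilde\sY(t)=\sY(a)+(t-a)\,\psi_s\otimes\psi_s\le\sY(t),\qquad a\le t\le b .
\]
Let $\lambda_i(t)$ and $\tilde\lambda_i(t)$ be the ordered eigenvalues, and let $E=\bigcup_i[\lambda_i(a),\tilde\lambda_i(b)]$. By interlacing, these intervals have disjoint interiors. Since $\tilde\lambda_i(b)\le\lambda_i(b)$, every point of $E$ is an eigenvalue of some $\sY(t)$. By \eqref{E:spec}, $E$ avoids $(-c_0,a)$.

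Let $w$ be a polynomial. Differentiating the trace of its primitive along the two families gives
\begin{equation}\label{E:trace}
\int_a^b\tr\big(\chi_sw(\sY(t))\big)dt=\sum_i\int_{\lambda_i(a)}^{\lambda_i(b)}w,\qquad
\int_a^b\big(w(\tilde\sY(t))\psi_s,\psi_s\big)dt=\int_Ew .
\end{equation}
We have $\tilde\sY(t)\psi_s=t\psi_s+r$, with $r=\chi\sP\psi_s$ for $\sS$ and $r=(-\HA\nabla^*\psi_s,0)$ for $-\sM$. In both cases $|(r,\psi_s)|+\|r\|^2\le C\ell^{-2}$ by \eqref{E:slow}. For the quadratic $w(\lambda)=(b-\lambda)(\lambda+c_0)$, the second identity therefore yields
\[
\int_Ew\ge\int_a^bw-C\ell^{-2}.
\]
This $w$ is nonpositive on $E\setminus[a,b]$, nonnegative on $[a,b]$, and at least $c_0b/2$ on $[a,b/2]$. With $\beta=b/2$ we conclude that
\begin{equation}\label{E:eta}
|[0,\beta]\setminus E|\le\eta:=a+C\ell^{-2}.
\end{equation}
From now on $\ell$ is at least a constant $\ell_0$, chosen so that $\eta\le\beta/4$.

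Next, let $E$ be any closed set satisfying \eqref{E:eta}, and let $\varphi$ have degree at most $k$. We claim that
\begin{equation}\label{E:remez}
I:=\int_{E\cap[0,\beta]}\varphi(\lambda^\nu)^2d\lambda\ \ge\ \eta\,e^{-Ck\eta^{\nu/2}}\varphi(0)^2 .
\end{equation}
We adapt a classical proof of the Remez inequality, see \cite[Section 5.1]{BE} for that inequality. The closed subset $E'$ of $E\cap[0,\beta]$ on which $\varphi(\lambda^\nu)^2\le I/\eta$ has measure at least $\beta-2\eta$. We may assume $0\notin E'$. Let $2\eta=t_0<\dots<t_k=\beta$ be such that the $t_j^\nu$ are the extremal points of the Chebyshev polynomial for $[(2\eta)^\nu,\beta^\nu]$. Choose $r_j\in E'$ with $|E'\cap[r_j,\beta]|=\beta-t_j$. For $i<j$ we have $r_i\le t_i$ and $r_j-r_i\ge t_j-t_i$, and hence $r_j/r_i\ge t_j/t_i$. By Lagrange interpolation,
\[
\frac{|\varphi(0)|}{\sqrt{I/\eta}}\le\sum_j\prod_{i\ne j}\frac1{|1-(r_j/r_i)^\nu|}\le\sum_j\prod_{i\ne j}\frac1{|1-(t_j/t_i)^\nu|}
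=T_k\Big(\frac{\beta^\nu+(2\eta)^\nu}{\beta^\nu-(2\eta)^\nu}\Big),
\]
where $T_k$ is the standard Chebyshev polynomial. This proves \eqref{E:remez}.

The usual Remez inequality also gives $I\ge\kappa|\varphi|^2$. Here $|\varphi|$ is the Euclidean norm of the coefficients, and $\kappa>0$ depends only on $k$ and $b$. For $w\ge0$, the first integral in \eqref{E:trace} is at least $\int_Ew$. We have proved the following.

\begin{lemma}\label{L:avg}
For every hairpin of length $\ell\ge\ell_0$, all values in $[a,b]$ of the other $\eps_{s'}$, and every $\varphi$ of degree at most $k$,
\[
\int_a^b\tr\big(\chi_s\varphi(\sY(t)^\nu)^2\big)dt\ge\max\Big\{\kappa|\varphi|^2,\ \eta\,e^{-Ck\eta^{\nu/2}}\varphi(0)^2\Big\}.
\]
\end{lemma}

\subsection{The three methods}

Fix $k$, $h$ and $\ell$, and put $X(\varphi)=\|\varphi(\sY^\nu)y\|^2$. Let $\E_f$ denote expectation over the load. For an active eigenvector $\psi$ of $\sS$ we have $\E_f(g,\psi)^2=\|\sP\psi\|^2$. For an active eigenvector $\phi=(v,\psi)$ of $\sM$ we have $\E_f(F,\phi)^2=\|\nabla v\|^2\ge c\|\sP\psi\|^2$, by the first equation in \eqref{E:eigeq}. With \eqref{E:coerc}, this gives
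\[
\E_fX(\varphi)\ge c\ell^{-2}\sum_{\text{hairpins}}\tr\big(\chi_s\varphi(\sY^\nu)^2\big).
\]
Let $\bar X$ be the expectation of $X$ over the load and the labels of the hairpins, everything else being fixed. By Lemma \ref{L:avg},
\begin{equation}\label{E:Xbar}
\bar X(\varphi)\ge c\ell^{-2}m_\ell\max\Big\{\kappa|\varphi|^2,\ \eta\,e^{-Ck\eta^{\nu/2}}\varphi(0)^2\Big\}.
\end{equation}

The minimizer in \eqref{E:min} depends on the realization, so we need a bound for all $\varphi$ at once. Now $X$ is a quadratic form in the coefficients of $\varphi$, with entries $(\sY^jy,y)$, $j\le4k$. Each entry is a bounded quadratic form in $\nabla u_0$, so its variance over the load is $O(n^d)$. Its mean over the load is the trace of $\sY^j$ against a bounded operator that does not depend on the labels. Changing the label of one hairpin changes $\sY^j$ by a bounded operator of rank at most $j\dim G_s$. By the Efron--Stein inequality, this mean also has variance $O(n^d)$. The implied constants here depend on $k,h,\ell$, but not on $n$.

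Hence $n^{-d}\sup_{|\varphi|=1}|X(\varphi)-\bar X(\varphi)|\to0$ in probability. By \eqref{E:count} and the first bound in \eqref{E:Xbar}, with probability tending to one we have $X(\varphi)\ge\bar X(\varphi)/2$ for all $\varphi$. Also with probability tending to one, $\|f\|_*^2\le2N\le C(n/h)^d$. Since $\sS\le2$, formula \eqref{E:min} and the second bound in \eqref{E:Xbar} give, for each method,
\[
e_k^2\ge c\,h^d\exp\big(-C\ell-Ck(a+\ell^{-2})^{\nu/2}\big)\|f\|_*^2 .
\]
The choice $\ell=\ell_0+\lceil k^{1/(1+\nu)}\rceil$ yields the second main result.

\begin{theorem}\label{T:lower}
Assume (R), and fix $h$ and $k\ge1$. Let $\nu=1$ for PU and PL, and $\nu=2$ for PCG. With probability tending to one as $n\to\infty$,
\[
e_k^2\ge c\,h^d\exp\Big(-C\,k^{1/(1+\nu)}-C\,k\,\eps_{\min}^{\nu/2}\Big)\|f\|_*^2 .
\]
\end{theorem}

The errors $e_k$ do not increase with $k$. Apply Theorem \ref{T:upper} and Markov's inequality at $k=\lceil CL\Theta^\nu\rceil$, and Theorem \ref{T:lower} at $k=\lfloor cL\Theta^\nu\rfloor$, with $L,\Theta$ from \eqref{E:LTheta}. This gives the iteration counts.

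\begin{corollary}
Assume (R), $\rho\ne\rho_c$ and $0<\delta\le c\,h^d$. For all sufficiently large $n$, with probability at least $1-2\delta$, the first $k$ with $e_k\le\delta\|f\|_*$ satisfies
\[
cL\Theta\le k\le CL\Theta\quad\text{for PU and PL},\qquad cL\Theta^2\le k\le CL\Theta^2\quad\text{for PCG}.
\]
\end{corollary}

\begin{remark}\label{R:gap}
Let $\rho\neq\rho_c$. With probability tending to one, there is no defect for $\ell=\lceil C\log n\rceil$, and there is a hairpin of length $\lfloor c\log n\rfloor$. By Lemma \ref{L:gap} and \eqref{E:slow}, $a_0$ is then of order $(\log n)^{-2}$. So Theorem \ref{T:upper} cannot be obtained from a lower bound on $a_0$.
\end{remark}

\subsection{Other preconditioners}

Finally we ask whether a preconditioner adapted to the geometry could do better. Let $\tilde u\in V_h$ be any approximation that, for fixed $\omega$ and $f$, is a polynomial of degree at most $k$ in each $\eps_s$.

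Fix a hairpin $s$ and the other contrasts, and write $t=\eps_s$. Consider the Schur complement of $\sS(0)$ on $G_s$. Its quadratic form at $\gamma\in G_s$ is
\[
\min\{(\sS(0)\phi,\phi):\phi\in G,\ \chi_s\phi=\gamma\}.
\]
By \eqref{E:slow} and \eqref{E:coerc}, its least eigenvalue $\mu$ lies between $c\ell^{-2}$ and $C\ell^{-2}$. Let $\gamma_s$ be a corresponding unit eigenvector and $\phi$ its minimizer. Then $\sS(t)\phi=(\mu+t)\gamma_s$. The exact solution satisfies $\chi\nabla u=\eps\,\sS^{-1}g$, and hence
\[
(\nabla u,\gamma_s)=\frac{t}{\mu+t}\,(g,\phi).
\]
Neither $\gamma_s$ nor $\phi$ depends on $t$ or $f$. Since $(\nabla\tilde u,\gamma_s)$ is a polynomial of degree at most $k$ in $t$, we have, almost surely,
\[
(\nabla(\tilde u-u),\gamma_s)=\frac{\mu\,\varphi(\mu+t)}{\mu+t}\,(g,\phi),\qquad \deg\varphi\le k+1,\quad\varphi(0)=1 .
\]
Apply \eqref{E:remez} with $\nu=1$ and $E=[a+\mu,\beta]$. By \eqref{E:coerc}, $\E_f(g,\phi)^2=\|\sP\phi\|^2\ge c\ell^{-2}$. So the mean square of the left side over $t$ and $f$ is at least $c\ell^{-8}\exp(-Ck\sqrt{a+\ell^{-2}})$. The vectors $\gamma_s$ have disjoint supports. Summing over the hairpins with $\ell=\ell_0+\lceil\sqrt k\rceil$ and using \eqref{E:count}, we obtain the last result.

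\begin{theorem}\label{T:opt}
Assume (R), $k\ge1$ and $n\ge C\sqrt k$. Let $\tilde u\in V_h$ be a polynomial of degree at most $k$ in each $\eps_s$, with coefficients that are arbitrary measurable functions of $\omega$ and $f$. Then
\[
\E\|\nabla(u-\tilde u)\|^2\ge c\,h^d\exp\big(-C\sqrt k-Ck\sqrt{\eps_{\min}}\big)\,\E\|f\|_*^2 .
\]
\end{theorem}

\begin{remark}
Theorem \ref{T:opt} covers every linear iteration that uses $k$ products with $\mathcal A_\eps$ or $\mathbf S_\eps$, and whose preconditioners and coefficients do not depend on the values $\eps_s$. The preconditioners may depend on the geometry and may be arbitrarily expensive. For $\rho\ne\rho_c$, the Chebyshev version of PU used to prove Theorem \ref{T:upper} belongs to this class and attains the exponent up to a constant factor.
\end{remark}

\section{Conclusions}\label{S:concl}

Away from the percolation threshold, random merging of the particles destroys the uniform eigenvalue bound of \cite{GKK}. For a load fixed in advance, the mean square convergence of all three methods is still uniform in the contrast, the mesh size and the number of particles. For uniformly distributed $\eps_s$ with $\eps_{\min}=0$ and a Gaussian load, large arrays require of order $\log^2(1/\delta)$ steps of PU or PL, and of order $\log^3(1/\delta)$ steps of PCG. Since PL needs no solves with $\mathbf A$, this supports the preference for it found experimentally in \cite{GKK}.

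We have not proved the lower bounds for equal contrasts or for a prescribed smooth load, and the upper bounds do not cover $\rho=\rho_c$. Theorem \ref{T:opt} does not restrict preconditioners that use the contrasts.

\end{document}
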